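# How Often Can Optimal Online Subsampling Be Beaten? An Exact Law for Measurement Constrained Data Streams

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When each block of a data stream has a fixed labeling quota, the square-root leverage probabilities of Yu, Ye, Ai, and Ma (2024) minimize the asymptotic mean squared error of an online multinomial logistic estimator. That result compares designs that stabilize over time. We remove this restriction and ask how often, and by how much, the optimal design can be beaten with the same estimator, learning rate, and quota. Under a mild condition, it can be beaten at any fixed proportion of the blocks below one. However, with $d$ parameters, no strategy is $g$ times as efficient on a set of blocks whose upper density exceeds

$$\left(\frac{d-g}{d+g-2}\right)^{2(d-1)}\le e^{-4(g-1)}.$$

The bound on the left is best possible for every $d\ge2$ and $1<g<d$. For general quadratic losses, the sharp bound becomes $1/g$. We also derive the optimal probabilities for estimates that are reported periodically.

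**KEYWORDS:** Adaptive design; Entropy inequality; Multinomial logistic model; Poisson sampling; Superefficiency

## 1. Introduction

In many data streams, covariates arrive quickly while responses must be measured by hand. Annotation capacity then limits the number of labels in every block, and capacity left idle cannot be saved for later. The analyst's remaining choice is which records to label.

For static data, optimal probabilities were derived by Wang, Zhu, and Ma (2018) and, under measurement constraints, by Zhang, Ning, and Ruppert (2021). For streams, Yu et al. (2024) combined Poisson subsampling with a first-order update and obtained two rules. The greedy rule, MVg, is best for the next update. The square-root leverage rule, MV, is best in the long run. Clémençon et al. (2019) had found the corresponding distinction for gradient descent on a finite population. Both long-run results restrict the competing designs: Clémençon et al. take them to be time-homogeneous, and Assumption 6 of Yu et al. requires their noise covariance to converge.

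Time-varying schedules are known to help at one prescribed horizon. Bordelon and Mori (2026) and Wang et al. (2026) optimize batch sizes under a total budget. Cui, Mignacco, and Mori (2026) compare myopic labeling policies with numerically optimized ones. For learning rates, Ge et al. (2019) show that every schedule performs poorly at infinitely many horizons, and Kornowski and Shamir (2026) ask how dense the good horizons can be. These works do not determine what can be gained by varying only the composition of a fixed quota.

This article asks at what proportion of the blocks an arbitrary adaptive strategy can be $g$ times as efficient as MV. The question is in the spirit of Le Cam's (1953) theorem on superefficiency, with time in place of the parameter, and it has an exact answer. The exceptional set can have density close to one, but its density falls exponentially in $g$. For example, no strategy gains 18% at half of the blocks, and none doubles the efficiency at 2% of them, whatever the dimension or the number of categories. Exponential decay with unspecified constants is suggested by the vector-valued maximal inequality of Fefferman and Stein (1971). We obtain the exact function by a different route, through an entropy inequality for exponential averages.

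Section 2 describes the model and evaluates the risk without a stability assumption. Section 3 gives the main results, Section 4 illustrates them numerically, and Section 5 concludes. The proofs follow in the supplementary material.

## 2. Multinomial Logistic Model and Unrestricted Online Subsampling

### 2.1. Model and Estimation Procedure

Let the response $y\in\{1,\dots,J\}$ have conditional probabilities satisfying

$$\log\{\pi_j(x;\beta)/\pi_J(x;\beta)\}=z_j(x)^{\mathrm T}\beta,\qquad j<J,\quad \beta\in\mathbb R^d,$$

where the $z_j$ are known. This covers logistic regression, softmax regression, and models with both common and category-specific coefficients. Write $u(\beta)=-\partial\log\pi_y(x;\beta)/\partial\beta$ and

$$\mathcal I(x)=\mathrm E\{u(\beta_{\rm true})u(\beta_{\rm true})^{\mathrm T}\mid x\},\qquad \Psi=\mathrm E\,\mathcal I(x).$$

Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $\Psi$, and let $\kappa=\lambda_d/\lambda_1$.

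Block $t$ has covariates $X_t=(x_{t1},\dots,x_{tn})$. A *strategy* chooses positive probabilities

$$(p_{t1},\dots,p_{tn})\in\mathcal P=\Big\{p\in[0,1]^n:\sum_i p_i\le r\Big\}$$

as any measurable function of $X_t$ and the past $\mathcal F_{t-1}$. Indicators $R_{ti}\sim\mathrm{Bernoulli}(p_{ti})$ are drawn without seeing the responses. As in Yu et al. (2024), the estimator is updated by

$$\tilde\beta^{(t)}=\tilde\beta^{(t-1)}-\eta_t\hat h_t,\qquad \hat h_t=\sum_{i=1}^n\frac{R_{ti}}{np_{ti}}u_{ti}(\tilde\beta^{(t-1)}).\tag{1}$$

The following assumptions hold throughout.

*Assumption 1.* The records are independent and identically distributed and follow the model. The $z_j(x)$ are bounded, $\mathcal I(x)\ne0$ almost surely, and $\Psi$ is positive definite.

*Assumption 2.* The block size $n$, the quota $r\in(0,n]$, and the initial value are fixed. The learning rate is $\eta_t=\eta_0t^{-\alpha}$ with $\eta_0>0$ and $0<\alpha<1$.

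These conditions on the model are stronger than those of Yu et al. (2024). In exchange, strategies need not converge or satisfy any moment condition. A pilot estimator is accommodated by conditioning on the pilot data.

### 2.2. Risk without a Stability Assumption

Put $\Delta_T=\tilde\beta^{(T)}-\beta_{\rm true}$ and $\mathrm{MSE}_T=\mathrm E(\Delta_T^{\mathrm T}W\Delta_T)$, where $W$ is positive definite. The main case is $W=I$. Define

$$K(x,\tau)=\operatorname{tr}\{We^{-\tau\Psi}\mathcal I(x)e^{-\tau\Psi}\},\qquad a(x)=\int_0^\infty K(x,\tau)\,d\tau,$$

$$v=\frac1{n^2}\,\mathrm E\min_{p\in\mathcal P}\sum_{i=1}^n\frac{a(x_{1i})}{p_i}.$$

For positive scores $\hbar_i$, the unique minimizer of $\sum_i\hbar_i^2/p_i$ over $\mathcal P$ is $p_i=\min(1,c\hbar_i)$, where $c$ makes the sum equal to $r$. It is continuous in the scores.

When $W=I$, we have $a(x)=\operatorname{tr}\{\Psi^{-1}\mathcal I(x)\}/2$. The minimizer is then the rule $p^{\rm MV}$, and $\eta_Tv$ is its asymptotic MSE. The scores $\{\operatorname{tr}\mathcal I(x_{ti})\}^{1/2}$ give the greedy rule $p^{\rm MVg}$. Both rules are evaluated here at $\beta_{\rm true}$. The *efficiency* of a strategy at block $T$ is

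$$\mathrm{eff}_T=\eta_Tv/\mathrm{MSE}_T.$$

The natural clock of (1) is $s_t=\eta_1+\dots+\eta_t$. For $\epsilon\ge0$ and $s\in(s_{t-1},s_t]$, let

$$\Gamma^\epsilon(s)=\Gamma_t^\epsilon=\frac1{n^2}\mathrm E\sum_i\frac{\mathcal I(x_{ti})}{p_{ti}+\epsilon},\qquad Q^\epsilon(s)=\int_0^s\operatorname{tr}\{We^{-\tau\Psi}\Gamma^\epsilon(s-\tau)e^{-\tau\Psi}\}\,d\tau.$$

**Theorem 2.1.**

(i) For every strategy and every $\epsilon>0$, $\liminf_{T}\{\mathrm{MSE}_T/\eta_T-Q^\epsilon(s_T)\}\ge0$.

(ii) If all $p_{ti}$ exceed a positive constant, then $\mathrm{MSE}_T/\eta_T-Q^0(s_T)\to0$.

Part (i) applies even when the estimator is not asymptotically normal. The formula for $Q^\epsilon$ also explains why timing matters. Noise in the $k$th eigendirection is forgotten at rate $2\lambda_k$. A strategy can therefore serve the slow directions early and the fast directions just before the estimate is used.

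## 3. Subsampling Strategies That Beat the Optimal Design

The upper and lower densities of a set $\mathcal T$ of blocks are the upper and lower limits of $|\mathcal T\cap\{1,\dots,N\}|/N$.

### 3.1. Improvement at Most Blocks

Any difference between MVg and MV can be used to beat MV most of the time, provided the MV probabilities have room to move.

**Theorem 3.1.** Let $W=I$. Suppose that $c\le p_i^{\rm MV}\le1-c$ almost surely for some $c>0$, and that $p^{\rm MVg}\ne p^{\rm MV}$ with positive probability. For $\delta\in(0,1)$, let $\psi$ be a smooth function with period one and mean zero such that $\psi\le-1$ on $[0,\delta]$. For every sufficiently large $\omega$ there is $g>1$ such that the strategy

$$p_t=p^{\rm MV}(X_t)-\omega^{-2}\psi'(\omega s_t)\{p^{\rm MVg}(X_t)-p^{\rm MV}(X_t)\}$$

has $\mathrm{eff}_T\ge g$ on a set of lower density at least $\delta$.

*Remark 1.* Suppose that the model has an intercept, $n\ge2$, and $r/n$ is small. Then the conditions hold unless $\operatorname{tr}\{\Psi^{-1}\mathcal I(x)\}/\operatorname{tr}\mathcal I(x)$ is almost surely constant.

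### 3.2. The Exact Trade-Off between Gain and Frequency

For $d\ge2$, $H\ge0$, and $g>1$, define

$$G_d(H)=1+(d-1)\tanh\frac{H}{4(d-1)},\qquad D_d(g)=\left\{\frac{(d-g)_+}{d+g-2}\right\}^{2(d-1)}.$$

For $0<\delta\le1$, the inequality $g\le G_d(\log(1/\delta))$ is equivalent to $\delta\le D_d(g)$. Since $G_d(H)\le1+H/4$, we have $D_d(g)\le e^{-4(g-1)}$, with equality in the limit $d\to\infty$.

Let $\langle\cdot\rangle$ denote the average of a periodic function over its period. In the next lemma, $f$ can be read as the density of the time at which the estimate is inspected, and $H$ as the information available about that time.

**Lemma 3.2.** Let $f\ge0$ be bounded and periodic with $\langle f\rangle=1$. Put $H=\langle f\log f\rangle$ and

$$f_k(s)=\int_0^\infty2\lambda_ke^{-2\lambda_k\tau}f(s+\tau)\,d\tau.$$

Then, for every probability vector $\nu$,

$$\Big\langle\Big(\sum_{k=1}^d\nu_k\sqrt{f_k}\Big)^2\Big\rangle\ge\frac1{G_d(\min\{H,\log\kappa\})}.$$

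This inequality leads to the main result.

**Theorem 3.3.** Let $W=I$, $d\ge2$, and $g>1$.

(i) For every model, block size, quota, and strategy, the set $\{T:\mathrm{eff}_T\ge g\}$ has upper density at most $D_d(g)$. It has density zero if $g>G_d(\log\kappa)$.

(ii) Let $r>0$ and $0<\delta<D_d(g)$. There is a logistic model with $d$ parameters in which, for every sufficiently large $n$, some strategy has $\mathrm{eff}_T\ge g$ on a set of lower density at least $\delta$.

*Remark 2.* The strategies in (ii) use only the current covariates and the clock. Adapting to past responses therefore cannot enlarge the worst-case frequency.

### 3.3. Other Quadratic Losses

The exponential law depends on how the loss is aligned with $\Psi$.

**Theorem 3.4.** Let $g>1$.

(i) If $W\Psi=\Psi W$, then Theorem 3.3(i) remains true.

(ii) For every positive definite $W$ and every strategy, $\{T:\mathrm{eff}_T\ge g\}$ has upper density at most $1/g$.

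(iii) For $r>0$ and $0<\delta<1/g$, there are a logistic model, a positive definite $W$, a block size, and a strategy for which this set has lower density at least $\delta$.

Part (i) includes $W=\Psi/2$, which gives the leading term of the loss in expected log-likelihood. In that case $a(x)=\operatorname{tr}\mathcal I(x)/4$. For prediction, the benchmark protected by the exponential law is thus the greedy rule MVg.

### 3.4. Practical Considerations

Estimates are often reported only on a calendar. Let $W=I$, fix $L>0$, and suppose that reports are due at the blocks $T_j=\min\{T:s_T\ge jL\}$. The clock time remaining until the next report is $\tau(s)=L\lceil s/L\rceil-s$. Define

$$\hbar^2(x,\tau)=\operatorname{tr}\{e^{-2\tau\Psi}(I-e^{-2L\Psi})^{-1}\mathcal I(x)\},\tag{2}$$

$$v_L=\frac1{n^2}\int_0^L\mathrm E\min_{p\in\mathcal P}\sum_i\frac{\hbar^2(x_{1i},\tau)}{p_i}\,d\tau.$$

Let $p(X,\tau)$ denote the inner minimizer. Since $\int_0^L\hbar^2(x,\tau)\,d\tau=a(x)$, we have $v_L\le v$.

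**Theorem 3.5.** Every strategy satisfies $\limsup_j\mathrm{MSE}_{T_j}/\eta_{T_j}\ge v_L$. For $\rho\in(0,1)$, the strategy

$$p_{ti}=(1-\rho)\,p_i(X_t,\tau(s_t))+\rho r/n$$

satisfies $\limsup_j\mathrm{MSE}_{T_j}/\eta_{T_j}\le v_L/(1-\rho)$. This remains true when $\beta_{\rm true}$ is replaced by $\tilde\beta^{(t-1)}$ and $\Psi$ by a consistent, positive definite, $\mathcal F_{t-1}$-measurable estimator.

Taking the square root of a forgetting kernel is the principle that Bordelon and Mori (2026) use to allocate batch sizes over time. Here it allocates a fixed quota among records. Formula (2) joins the two rules of Yu et al. (2024). As $L\to0$, it gives MV. As $L\to\infty$ with $\tau=0$, it gives MVg.

## 4. Numerical Illustration

The numbers in this section are evaluations of formulas, not simulations. Table 1 gives $G_d(\log(1/\delta))$, the supremum of the efficiencies attainable at a proportion $\delta$ of the blocks. The case $d=12$ matches the dimension in the simulations of Yu et al. (2024).

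**Table 1.** Supremum of the attainable efficiency relative to MV.

| $\delta$ | $d=2$ | $d=5$ | $d=12$ | $d\to\infty$ |
|---|---|---|---|---|
| 0.90 | 1.026 | 1.026 | 1.026 | 1.026 |
| 0.50 | 1.172 | 1.173 | 1.173 | 1.173 |
| 0.10 | 1.519 | 1.572 | 1.575 | 1.576 |
| 0.01 | 1.818 | 2.121 | 2.147 | 2.151 |

To illustrate Theorem 3.5, take logistic regression with $\beta_{\rm true}=0$ and $x$ equal to $(\sqrt8,0)^{\mathrm T}$ or $(0,\sqrt{8\kappa})^{\mathrm T}$ with equal probabilities. Then $\Psi=\operatorname{diag}(1,\kappa)$. Letting $n\to\infty$ and then $L\to\infty$ gives $rv\to1$ and

$$rv_L\to\frac12\int_0^\infty(e^{-\tau}+\sqrt\kappa\,e^{-\kappa\tau})^2d\tau=\frac{(1+\sqrt\kappa)^2}{2(1+\kappa)}.$$

The limiting ratio $v/v_L$ is 1.25 for $\kappa=9$ and 1.67 for $\kappa=100$.

## 5. Conclusion

Without the stability assumption, MV can typically be beaten at most blocks, but large gains must be exponentially rare. Theorem 3.3 gives the exact trade-off in every dimension. It supports MV when the estimate may be needed at any time, while Theorem 3.5 gives the rule to use under a periodic reporting calendar.

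The results are asymptotic and concern the unaveraged estimator (1) with bounded covariates. The gain in Theorem 3.1 may be very small, and the extremal models in Theorem 3.3 have widely separated eigenvalues. We do not claim that the bound $G_d(\log\kappa)$ is sharp. The exact trade-off at a fixed condition number remains open.

## Supplementary Materials

Constants $c,C>0$ may change between occurrences, and $\operatorname{frac}$ denotes the fractional part. We use two facts repeatedly.

First, if $\Gamma^\epsilon$ is bounded, as it always is for $\epsilon>0$, then $Q^\epsilon$ is bounded and Lipschitz. Indeed, $Q^\epsilon=\operatorname{tr}(WV)$, where $V'=\Gamma^\epsilon-\Psi V-V\Psi$ and $V(0)=0$.

Second, Fejér's theorem states that a sequence is uniformly distributed modulo one if its increments $d_t$ decrease to zero and $td_t\to\infty$ (Kuipers and Niederreiter 1974, chap. 1). It applies to $(\omega s_t)$ for every $\omega>0$.

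### S.1. Proof of Theorem 2.1

Let $h(\Delta)=\mathrm E\,u(\beta_{\rm true}+\Delta)$. The score and its first two derivatives are uniformly bounded. Moreover, $h$ is the gradient of a convex function, $h(0)=0$, and $\nabla h(0)=\Psi$. Hence

$$\|h(\Delta)-\Psi\Delta\|\le C\min(\|\Delta\|,\|\Delta\|^2),\qquad \Delta^{\mathrm T}h(\Delta)\ge c\min(\|\Delta\|,\|\Delta\|^2).\tag{S1}$$

The second bound holds near zero by Taylor expansion and extends along rays by convexity.

Since $\mathrm E(\|\hat h_t\|\mid\mathcal F_{t-1})\le C$, the vectors $\xi_t=\hat h_t-h(\Delta_{t-1})$ are martingale differences. Put $\mathrm{rem}_t=h(\Delta_{t-1})-\Psi\Delta_{t-1}$.

Fix $U>0$, and let $t_0$ be the largest index with $s_T-s_{t_0}\ge U$. Sums over $t$ below run over $t_0<t\le T$, and $O(\cdot)$ terms may depend on $U$ and $\epsilon$. With $\Pi_t=\prod_{j=t+1}^T(I-\eta_j\Psi)$,

$$\Delta_T=\Pi_{t_0}\Delta_{t_0}-\sum_t\eta_t\Pi_t(\xi_t+\mathrm{rem}_t).\tag{S2}$$

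Define

$$\zeta_t=\sum_i\frac{R_{ti}u_{ti}(\beta_{\rm true})}{n(p_{ti}+\epsilon)},\qquad Z=-\sum_t\eta_t\Pi_t\zeta_t,\qquad S_T=\sum_t\eta_t^2\operatorname{tr}(W\Pi_t\Gamma_t^\epsilon\Pi_t),$$

taking $\epsilon=0$ in part (ii). In both parts, the $\zeta_t$ are bounded martingale differences.

Because $T-t_0=O(T^\alpha)=o(T)$, we have $\eta_t/\eta_T\to1$ and $\Pi_t-e^{-(s_T-s_t)\Psi}\to0$ uniformly for $t_0\le t\le T$. Therefore

$$\limsup_T|S_T/\eta_T-Q^\epsilon(s_T)|\le Ce^{-2\lambda_1U},\tag{S3}$$

where $C$ does not depend on $U$.

*Part (i).* We test $\Delta_T$ against $Z$, as in the proof of the Cramér–Rao inequality. Since $Q^\epsilon$ is bounded by some $C_0$, only those $T$ with $\mathrm{MSE}_T\le C_0\eta_T$ need consideration. Conditioning on $\mathcal F_{t-1}$ gives, for large $t$ and with infinite values allowed,

$$\mathrm E\|\Delta_t\|^2\ge(1-C\eta_t)^2\,\mathrm E\|\Delta_{t-1}\|^2+\eta_t^2\,\mathrm E\|\xi_t\|^2.$$

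Iterating backward from $T$ shows that $\mathrm E\|\Delta_t\|^2=O(\eta_T)$ for $t_0\le t\le T$, and that each $\xi_t$ in (S2) is square integrable.

Given $\mathcal F_{t-1}$, $X_t$, and the indicators, the true scores are independent and centered. Thus

$$\mathrm E\zeta_t\zeta_t^{\mathrm T}=\frac1{n^2}\mathrm E\sum_i\frac{p_{ti}\mathcal I(x_{ti})}{(p_{ti}+\epsilon)^2}\preceq\Gamma_t^\epsilon,\qquad \mathrm E\xi_t\zeta_t^{\mathrm T}=\mathrm E\hat h_t\zeta_t^{\mathrm T}=\Gamma_t^\epsilon+O(\eta_T^{1/2}).$$

For the last equality, replace $\tilde\beta^{(t-1)}$ by $\beta_{\rm true}$ in $\hat h_t$. The error is $O(\mathrm E\|\Delta_{t-1}\|)$, because the score is Lipschitz, $\zeta_t$ is bounded, and $R_{ti}/p_{ti}$ has conditional mean one.

Burkholder's inequality gives $\|Z\|_{L^4}=O(\eta_T^{1/2})$. By (S1), $\|\mathrm{rem}_t\|\le C\|\Delta_{t-1}\|^{3/2}$, so $\|\mathrm{rem}_t\|_{L^{4/3}}=O(\eta_T^{3/4})$. Now (S2), martingale orthogonality, and Hölder's inequality yield

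$$\mathrm E\Delta_T^{\mathrm T}WZ=S_T+O(\eta_T^{5/4}),\qquad \mathrm EZ^{\mathrm T}WZ\le S_T.$$

It follows that

$$\mathrm{MSE}_T\ge2\,\mathrm E\Delta_T^{\mathrm T}WZ-\mathrm EZ^{\mathrm T}WZ\ge S_T-o(\eta_T).$$

Apply (S3) and let $U\to\infty$.

*Part (ii).* Here $\hat h_t$ is bounded. The smooth function $F(\Delta)=\cosh\|\Delta\|-1$ satisfies

$$\|\Delta\|^2\le2F,\qquad \nabla F^{\mathrm T}h\ge cF,\qquad \|\nabla F\|^2=F(F+2),\qquad \|\nabla^2F\|\le1+F.$$

The second inequality uses (S1) and $\tanh(y/2)\le\min(y,1)$. Also, $F(\Delta+w)\le C\{F(\Delta)+\|w\|^2\}$ for $\|w\|\le1$. Writing $F_t=F(\Delta_t)$, second-order Taylor expansions give, for large $t$,

$$\mathrm EF_t\le(1-c\eta_t)\mathrm EF_{t-1}+C\eta_t^2,$$

$$\mathrm EF_t^2\le(1-c\eta_t)\mathrm EF_{t-1}^2+C\eta_t^2(\mathrm EF_{t-1}+\eta_t^2).$$

Since $\eta_{t-1}/\eta_t=1+o(\eta_t)$, induction gives $\mathrm EF_t=O(\eta_t)$ and then $\mathrm EF_t^2=O(\eta_t^2)$. Hence $\mathrm E\|\Delta_t\|^4=O(\eta_t^2)$ and $\|\mathrm{rem}_t\|_{L^2}=O(\eta_t)$.

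The martingale differences $\xi_t-\zeta_t$ have norm at most $C\|\Delta_{t-1}\|$. By (S2),

$$\|\Delta_T-Z\|_{L^2}\le Ce^{-\lambda_1U}\eta_T^{1/2}+O(\eta_T),$$

with $C$ independent of $U$. Since $\mathrm EZ^{\mathrm T}WZ=S_T$, the claim follows from (S3) on letting $U\to\infty$. ∎

### S.2. Proof of Theorem 3.1

Let $e_k$ be orthonormal eigenvectors of $\Psi$. Let $\Gamma[\sigma]$ be the matrix $\Gamma_t^0$ for the rule $p^{\rm MV}+\sigma(p^{\rm MVg}-p^{\rm MV})$. For small $|\sigma|$, this rule lies in $\mathcal P$ and is bounded below. Hence

$$\gamma_k(\sigma):=\frac{e_k^{\mathrm T}\Gamma[\sigma]e_k}{2\lambda_k}=\gamma_k(0)+c_k\sigma+O(\sigma^2),\qquad \sum_k\gamma_k(0)=v.$$

The function $\operatorname{tr}\Gamma[\sigma]$ is convex on $[0,1]$. It is strictly smaller at one than at zero, because MVg is the unique minimizer of the trace. Therefore $B:=-\sum_k2\lambda_kc_k>0$.

Since $\psi$ has a bounded antiderivative, two integrations by parts give, uniformly in $s$,

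$$\int_0^\infty2\lambda_ke^{-2\lambda_k\tau}\psi'(\omega(s-\tau))\,d\tau=\frac{2\lambda_k}\omega\psi(\omega s)+O(\omega^{-2}).$$

For the stated strategy, it follows that

$$Q^0(s)=v+B\omega^{-3}\psi(\omega s)+O(\omega^{-4})+o(1),$$

where the last term vanishes as $s\to\infty$ with $\omega$ fixed. For large $\omega$, we obtain $Q^0(s)\le v-B\omega^{-3}/2$ whenever $s$ is large and $\operatorname{frac}(\omega s)\le\delta$. Theorem 2.1(ii) and Fejér's theorem complete the proof. ∎

### S.3. Proof of Lemma 3.2

Write $f_k=A_kf$ and $H_k=\langle f_k\log f_k\rangle$. Each $A_k$ is an average of translations. Each $f_k$ has mean one and is bounded away from zero. Jensen's inequality gives $0\le H_k\le H$.

*Step 1: pairwise affinities.* For $j<k$, the resolvent identity reads

$$f_k-f_j=(\lambda_k/\lambda_j-1)(f_j-A_kf_j).$$

It can be checked from the Fourier multiplier $2\lambda_k/(2\lambda_k-\mathrm i\omega)$ of $A_k$. For any translate $\tilde f_j$ of $f_j$, Gibbs' inequality gives

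$$\langle\tilde f_j\log f_j\rangle\le\langle\tilde f_j\log\tilde f_j\rangle=H_j.$$

Averaging over translations yields $\langle(A_kf_j)\log f_j\rangle\le H_j$. The resolvent identity then gives $\langle f_k\log f_j\rangle\ge H_j$, and hence

$$0\le\langle f_k\log(f_k/f_j)\rangle\le H_k-H_j.$$

In particular, $H_1\le\dots\le H_d$. By Jensen's inequality under the density $f_k$,

$$\langle\sqrt{f_jf_k}\rangle\ge\exp\{-\tfrac12\langle f_k\log(f_k/f_j)\rangle\}\ge e^{-|H_j-H_k|/2}=:\Sigma_{jk}.\tag{S4}$$

The left side of the lemma is therefore at least $\nu^{\mathrm T}\Sigma\nu$.

*Step 2: the quadratic form.* This step is the known computation of the magnitude of a finite subset of the line (Leinster and Willerton 2013). The matrix $\Sigma$ is positive semidefinite, being an Ornstein–Uhlenbeck covariance. Let $e_k$ now be the coordinate vectors, and set

$$\sigma_k=\tanh\frac{H_{k+1}-H_k}4,\qquad w=\frac12\Big\{e_1+e_d+\sum_{k<d}\sigma_k(e_k+e_{k+1})\Big\}.\tag{S5}$$

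We have $\sigma_k(\Sigma_{jk}+\Sigma_{j,k+1})=|\Sigma_{jk}-\Sigma_{j,k+1}|$. These terms sum over $k$ to $2-\Sigma_{j1}-\Sigma_{jd}$, so $\Sigma w=\mathbf 1$. The Cauchy–Schwarz inequality and the concavity of $\tanh$ on $[0,\infty)$ give

$$1=(\nu^{\mathrm T}\Sigma w)^2\le(\nu^{\mathrm T}\Sigma\nu)\Big(1+\sum_{k<d}\sigma_k\Big)\le(\nu^{\mathrm T}\Sigma\nu)\,G_d(H).$$

Finally, $f_j\ge(\lambda_j/\lambda_k)f_k$ for $j<k$, so $\langle\sqrt{f_jf_k}\rangle\ge(\lambda_j/\lambda_k)^{1/2}$. Repeating Step 2 with $\log\lambda_k$ in place of $H_k$ gives the bound with $\log\kappa$. ∎

### S.4. Proofs of Theorems 3.3(i) and 3.4(i)–(ii)

We first reduce an arbitrary strategy to a periodic problem.

**Lemma S.1.** Let $W$ be positive definite. Suppose that $\{T:\mathrm{eff}_T\ge g\}$ has upper density greater than $\delta>0$, and let $0<g'<g$. Then there are a periodic function $f$ with $0\le f\le1/\delta$ and $\langle f\rangle=1$, and a probability measure $\mu$ on the covariate space, such that

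$$\Big\langle\Big(\int\sqrt{f_x}\,d\mu(x)\Big)^2\Big\rangle\le\frac1{g'},\qquad\text{where } f_x(s)=\int_0^\infty\frac{K(x,\tau)}{a(x)}f(s+\tau)\,d\tau.\tag{S6}$$

*Proof. Step 1: one block.* Write $a_i=a(x_{ti})$. Let $p^\epsilon(X_t)$ minimize $\sum_ia_i/(p_i+\epsilon)$ over $\mathcal P$. Put $c_i=1/(p_i^\epsilon+\epsilon)$ and $v_\epsilon=n^{-2}\mathrm E\sum_ia_ic_i$. Observe that

$$p\in\mathcal P\quad\Longrightarrow\quad(p+\epsilon\mathbf 1)/(1+n\epsilon/r)\in\mathcal P.\tag{S7}$$

Hence $v_\epsilon\ge v/(1+n\epsilon/r)$, and we may fix $\epsilon,\iota>0$ with $v/g+2\iota\le v_\epsilon/g'$. Define $\mu$ by

$$\int\phi\,d\mu=\frac1{n^2v_\epsilon}\mathrm E\sum_ia_ic_i\phi(x_{ti}).$$

This measure does not depend on $t$. First-order optimality gives $\sum_ia_ic_i^2(p_i+\epsilon)\le\sum_ia_ic_i$ for every $p\in\mathcal P$. By Cauchy–Schwarz, every strategy and every $\phi\ge0$ therefore satisfy

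$$\frac1{n^2}\mathrm E\sum_i\frac{a_i\phi(x_{ti})}{p_{ti}+\epsilon}\ge v_\epsilon\Big(\int\sqrt\phi\,d\mu\Big)^2.\tag{S8}$$

*Step 2: a window with many good blocks.* Call $T$ good if $\mathrm{eff}_T\ge g$. By Theorem 2.1(i) and Lipschitz continuity, every large good $T$ satisfies

$$(s_{T-1},s_T]\subset A:=\{s:Q^\epsilon(s)\le v/g+\iota\}.$$

Choose $\delta_0$ strictly between $\delta$ and the upper density. For fixed $L$, group the blocks according to the interval $(jL,(j+1)L]$ that contains $s_T$. The group of $T$ has $o(T)$ members. Hence infinitely many groups contain a proportion at least $\delta_0$ of good blocks. Within a group, the learning rates have ratios tending to one and sum to $L+o(1)$. For some $j$, the set $A\cap(jL,(j+1)L]$ thus has length at least $\delta_0L-1$.

*Step 3: periodization.* Extend $\Gamma^\epsilon$ periodically from this interval to the real line. Define $Q^{\rm per}$ as $Q^\epsilon$ was defined, using the extension and integrating over all $\tau\ge0$. On the interval,

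$$|Q^{\rm per}(s)-Q^\epsilon(s)|\le Ce^{-2\lambda_1(s-jL)}.$$

This is at most $\iota$ when $s\ge jL+U$, where $U$ depends on neither $j$ nor $L$.

Let $B$ be the periodic extension of $A\cap(jL+U,(j+1)L]$. If $L$ was chosen large enough, its density $\delta'$ satisfies $\delta'\ge\delta_0-(U+1)/L\ge\delta$. Take $f=1_B/\delta'$, so that $\langle fQ^{\rm per}\rangle\le v_\epsilon/g'$. Fubini's theorem and periodicity give

$$\langle fQ^{\rm per}\rangle=\frac1L\int_{jL}^{(j+1)L}\frac1{n^2}\mathrm E\sum_i\frac{a(x_{ti})f_{x_{ti}}(s)}{p_{ti}+\epsilon}\,ds,$$

where $t$ is determined by $s\in(s_{t-1},s_t]$. Applying (S8) at each $s$ proves (S6). ∎

Suppose now that $W$ commutes with $\Psi$. In a common eigenbasis,

$$K(x,\tau)/a(x)=\sum_k\theta_k(x)\,2\lambda_ke^{-2\lambda_k\tau}$$

for a probability vector $\theta(x)$. Concavity gives $\sqrt{f_x}\ge\sum_k\theta_k(x)\sqrt{f_k}$. Apply Lemma 3.2 with $\nu_k=\int\theta_k\,d\mu$, noting that $H\le\log(1/\delta)$. Together with (S6), this gives

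$$g'\le G_d(\min\{\log(1/\delta),\log\kappa\}).$$

Letting $g'\uparrow g$ shows that $\delta\le D_d(g)$ and $g\le G_d(\log\kappa)$. Since $\delta$ was any positive number below the upper density, Theorems 3.3(i) and 3.4(i) follow.

For general $W$, we have $0\le f_x\le1/\delta$ and $\langle f_x\rangle=1$, so $\langle\sqrt{f_x}\rangle\ge\sqrt\delta$. By Jensen's inequality, the left side of (S6) is at least $\delta$. This proves Theorem 3.4(ii). ∎

### S.5. Proofs of Theorems 3.3(ii) and 3.4(iii)

Both constructions use logistic regression with $\beta_{\rm true}=0$, so that $\mathcal I(x)=xx^{\mathrm T}/4$. The covariates fall into finitely many types with probabilities $m_k>0$.

Let $q_k(s)$ be positive step functions of period one that sum to one. Let $N_{tk}$ count the records of type $k$ in block $t$, and give each of them the probability

$$p_{ti}=rq_k(s_t)/(N_{tk}+r).$$

This defines a strategy with probabilities bounded below. Spending the unused quota could only reduce $Q^0$. Given $\rho\in(0,1)$, we have $\mathrm E\,N_{tk}(N_{tk}+r)\le(1+\rho)n^2m_k^2$ once $n\ge(1+r)/(\rho\min_km_k)$. Therefore, as $s\to\infty$,

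$$Q^0(s)\le\frac{1+\rho}r\sum_km_k^2\int_0^\infty\frac{\mathrm E\{K(x,\tau)\mid\text{type }k\}}{q_k(s-\tau)}\,d\tau+o(1).\tag{S9}$$

The discretization error vanishes because each $q_k$ has finitely many jumps per period. The Cauchy–Schwarz and Jensen inequalities also give

$$v\ge\{\mathrm E\sqrt{a(x)}\}^2/r.\tag{S10}$$

**Proof of Theorem 3.3(ii).** Choose $\theta\in(0,1)$ with $\delta<\theta^{d-1}<D_d(g)$. Then $G:=G_d((d-1)\log(1/\theta))>g$. Fix $\rho$ with $(1-\rho)G/(1+\rho)>g$.

Take $H_k=(k-1)\log(1/\theta)$ in (S5), and put $\nu=w/G$. This is a positive probability vector. It satisfies $\nu^{\mathrm T}\Sigma\nu=1/G$ for $\Sigma_{jk}=\theta^{|j-k|/2}$.

*Step 1: an allocation driven by independent bits.* For $b=(b_2,\dots,b_d)\in\{0,1\}^{d-1}$, define

$$\phi_k(b)=\prod_{j=2}^k\frac{b_j}{\sqrt\theta},\qquad \Phi=\sum_k\nu_k\phi_k,\qquad \bar q_k=(1-\rho)\frac{\nu_k\phi_k}\Phi+\frac\rho d,$$

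with $\phi_1=1$. Let $\mathrm E_\theta$ denote expectation under independent $\mathrm{Bernoulli}(\theta)$ bits. Then $\mathrm E_\theta\phi_j\phi_k=\Sigma_{jk}$. Moreover, $\phi_k^2$ is the density of the conditional law given $b_2=\dots=b_k=1$. Thus

$$\sum_k\nu_k^2\,\mathrm E_\theta(\bar q_k^{-1}\mid b_2=\dots=b_k=1)=\sum_k\mathrm E_\theta\frac{\nu_k^2\phi_k^2}{\bar q_k}\le\frac{\mathrm E_\theta\Phi^2}{1-\rho}=\frac1{(1-\rho)G}.\tag{S11}$$

*Step 2: the model.* Let $M$ be a large integer. Put $\lambda_k=M^{2k}$ and $m_k=\nu_k^2/\|\nu\|^2$. Let $x=2(\lambda_k/m_k)^{1/2}e_k$ with probability $m_k$, and call this type $k$. Then $\Psi=\operatorname{diag}(\lambda_k)$, and $K(x,\tau)=\lambda_ke^{-2\lambda_k\tau}/m_k$ for type $k$. By (S10), $v\ge1/(2r\|\nu\|^2)$. Set

$$b_j(s)=1\{\operatorname{frac}(M^{2j-1}s)<\theta\},\qquad q_k(s)=\bar q_k(b(s)).$$

If $Y$ is exponential with rate two, (S9) becomes

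$$Q^0(s)\le(1+\rho)\,v\sum_k\nu_k^2\,\mathrm E\{1/\bar q_k(b(s-Y/\lambda_k))\}+o(1).\tag{S12}$$

*Step 3: separation of scales.* Let

$$B_M=\{s:M^{-1/2}\le\operatorname{frac}(M^{2j-1}s)<\theta\ \text{ for }j=2,\dots,d\}.$$

Fix $k$. If $s\in B_M$ and $Y\le\sqrt M$, then $b_j(s-Y/\lambda_k)=1$ for every $j\le k$.

The remaining bits are determined by the vector $(M^{2j-1}s-M^{2(j-k)-1}Y)_{j>k}$ modulo one. Its Fourier coefficient at a nonzero integer vector $(l_j)$ has modulus

$$\Big|1+\pi\mathrm i\sum_{j>k}l_jM^{2(j-k)-1}\Big|^{-1}.$$

This does not depend on $s$ and tends to zero as $M\to\infty$. The vector therefore converges in law to the uniform distribution on the torus, along any sequence of values of $s$. Consequently, the sum in (S12) converges to the left side of (S11), uniformly over $s\in B_M$.

If instead $s$ is uniform on $[0,1]$, each nontrivial Fourier coefficient of $(M^{2j-1}s)_{j\ge2}$ vanishes for large $M$. Hence the length of $B_M\cap[0,1]$ tends to $\theta^{d-1}>\delta$.

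Fix $M$ large. By (S11), (S12), and Theorem 2.1(ii), $\mathrm{eff}_T\ge g$ for all large $T$ with $s_T\in B_M$. The set $B_M$ has period one and consists of finitely many intervals per period. Fejér's theorem shows that these blocks have density greater than $\delta$. ∎

**Proof of Theorem 3.4(iii).** Choose integers $\ell,N$ with $\delta<\ell/N$ and $(\ell+1)/N<1/g$. Let $\iota>0$.

The functions $e^{-k\tau}$, $k\ge1$, span a dense subspace of $L^2(0,\infty)$. Hence we can choose $d$ and $w_1,\dots,w_N\in\mathbb R^d$ with the following property. For $\Psi=\operatorname{diag}(1,\dots,d)$, the function $(\mathbf 1^{\mathrm T}e^{-\tau\Psi}w_j)^2$ is a probability density with mass at most $\iota$ outside $[(j-1)/N,j/N)$.

Choose $\sigma>0$ so that $\Psi-\sigma^2N^{-1}\sum_jw_jw_j^{\mathrm T}$ is positive definite, and write this matrix as $\sum_{l=1}^d\tilde w_l\tilde w_l^{\mathrm T}$. For $\varepsilon\in(0,1)$, define the covariate distribution as follows.

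- Type $j\in\{1,\dots,N\}$ is $x=2\sigma w_j/\sqrt{1-\varepsilon}$, with probability $(1-\varepsilon)/N$.
- Type $0$ consists of the points $x=2\sqrt{d/\varepsilon}\,\tilde w_l$, each with probability $\varepsilon/d$.

The information matrix is $\Psi$. We first evaluate $v$ and $Q^0$ at $W=\mathbf 1\mathbf 1^{\mathrm T}$. By (S10), $v\ge(1-\varepsilon)\sigma^2/r$.

Call type $j\ge1$ active at $s$ if $\operatorname{frac}(s+j/N)<(\ell+1)/N$. Type $0$ is never active. Exactly $\ell+1$ types are active at any time. Put

$$q_j(s)=\frac{1-\rho}{\ell+1}\,1\{j\text{ is active at }s\}+\frac\rho{N+1}.$$

Suppose that $\operatorname{frac}(s)<\ell/N$. Then type $j$ is active at $s-\tau$ for all $\tau\in[(j-1)/N,j/N)$. Also, $m_0^2\,\mathrm E\{\mathcal I(x)\mid\text{type }0\}\preceq\varepsilon\Psi$. Thus (S9) gives

$$\frac{Q^0(s)}v\le(1+\rho)\left\{\frac{\ell+1}{(1-\rho)N}+\frac{(N+1)\iota}{N\rho}+\frac{(N+1)d\,\varepsilon}{2\rho(1-\varepsilon)\sigma^2}\right\}+o(1).$$

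Choose $\rho$, then $\iota$, and then $\varepsilon$ so that the constant on the right is below $1/g$. Fix $n$ large. Adding $\varepsilon'I$ to $W$ does not decrease $v$ and changes $Q^0$ uniformly by $O(\varepsilon')$. The strict inequality therefore persists for a positive definite $W$. Theorem 2.1(ii) and Fejér's theorem finish the proof. ∎

### S.6. Proof of Theorem 3.5

For $\epsilon>0$, summing a geometric series gives

$$\sum_{j=1}^NQ^\epsilon(jL)=\int_0^{NL}\operatorname{tr}\{e^{-2\tau(s)\Psi}(I-e^{-2L\Psi})^{-1}\Gamma^\epsilon(s)\}\,ds+O(1).$$

By (S7), the integral is at least $Nv_L/(1+n\epsilon/r)$. Since $s_{T_j}-jL\to0$, the lower bound follows from Theorem 2.1(i) on letting $\epsilon\to0$.

For the proposed strategy, $\Gamma_t^0=\bar\Gamma(\tau(s_t))$, where $\bar\Gamma$ is bounded and continuous on $[0,L]$. Dominated convergence and $p_{ti}\ge(1-\rho)p_i(X_t,\tau(s_t))$ give

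$$Q^0(jL)\to\int_0^L\operatorname{tr}\{e^{-2\tau\Psi}(I-e^{-2L\Psi})^{-1}\bar\Gamma(\tau)\}\,d\tau\le\frac{v_L}{1-\rho}.$$

Theorem 2.1(ii) yields the upper bound.

The plug-in probabilities are also bounded below, so $\tilde\beta^{(t)}$ is consistent by Theorem 2.1(ii). For almost every block, the probabilities are jointly continuous in $(\tau,\beta,\Psi)$. Since $X_t$ is independent of the past, bounded convergence shows that plugging in changes $\Gamma_t^0$ by $o(1)$. The limit is unchanged. ∎
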